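# Causal Resolution in Planar Bipartite Games with Mutable Moves on One Face

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the well-founded semantics, the win–move query is true, false, or undefined, and changing one move can produce any of six transitions between these values. Thapa showed that finding a minimum contingency is NP-hard for each transition, even at out-degree two, and that counting minimum contingencies is #P-hard in general. We ask what happens when the mutable moves lie on the boundary of a planar board. A *disc arena* is a bipartite arena drawn in the plane with the query position and all mutable moves on the outer face. Such arenas may have directed cycles and unbounded treewidth. For every disc arena, we count in polynomial time the interventions of each size that give each answer. For disc arenas of out-degree at most two, we also count the contingencies of each size for all six transitions. The main step shows that the two players' winning regions, grown from the designated move, cannot wait for each other on opposite sides of the disc. If either bipartiteness or the boundary condition on mutable moves is dropped, every transition is NP-complete again, even on planar arenas of out-degree two.

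## 1 Introduction

A database fact explains an answer if changing that fact would change the answer, possibly after other changes that leave the answer intact. These other changes form a *contingency*, and the size of a smallest contingency determines the responsibility of the fact [15]. Thapa [16] carried this notion over to Datalog under the well-founded semantics [19], where three answers give six transitions. For a fixed program, Thapa reduces every instance to the rule

$$\mathsf{Win}(x)\leftarrow \mathsf{Move}(x,y),\ \neg\mathsf{Win}(y),$$

with one mutable move for each mutable fact. All six transitions are NP-complete for this rule.

The same paper shows that an update which resolves a draw spreads along a tree rooted at the changed move. In the plane, disjoint trees cannot cross. This suggests a question: *do minimum contingencies become tractable when the game is played on a planar board and only its boundary can be changed?*

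**Example 1.** Take a $k\times k$ grid of one-way streets, with rows and columns alternating in direction. Let the query position $q$ be a corner, and let the boundary moves be mutable. The graph is bipartite, has out-degree at most two, and has treewidth $k$.

For $k=2$, take the cycle $q\to v_1\to v_2\to v_3\to q$. We write $\top,\bot,\mathsf u$ for true, false, and undefined.

| Deleted move | none | $(q,v_1)$ | $(v_1,v_2)$ | $(v_2,v_3)$ | $(v_3,q)$ |
|---|---|---|---|---|---|
| $\mathsf{Win}(q)$ | $\mathsf u$ | $\bot$ | $\top$ | $\bot$ | $\top$ |

Suppose that only $\tau=(v_1,v_2)$ is absent. Inserting $\tau$ gives $\top\to\mathsf u$. To obtain $\top\to\bot$ from the same insertion, we must first delete $(v_2,v_3)$. The minimum contingency sizes are $0$ and $1$.

**Our contributions.**

1. **Minimum interventions.** For disc arenas of any degree, we compute in polynomial time the total weight of the states giving each answer. This yields a minimum intervention for a prescribed answer and the number of such interventions (Section 4, Theorem 7). Both determinate answers may be reachable, so the result gives an efficiently testable condition of the kind requested in the second open question of [16].

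2. **Propagation for both players.** A transition between true and false requires a win for each player, in two different states. At out-degree at most two, we prove that the two derivations cannot wait for each other on opposite sides of the designated move (Section 5, Theorem 11).

3. **Minimum contingencies.** For disc arenas of out-degree at most two, we find and count the minimum contingencies for all six transitions in polynomial time (Section 5, Theorem 12).

4. **Complexity bounds.** Planarity and out-degree two do not suffice together with bipartiteness alone, or with the boundary condition alone. In both classes every transition is NP-complete and counting is #P-hard (Section 6, Theorem 13).

## Related Work

The closest work is Thapa's [16], which extends the stratified case studied by Thapa and Staab [17]. Its polynomial algorithm computes minimum interventions under three assumptions: only one determinate answer is reachable, a coverage condition holds whose recognition is coNP-complete, and certain supports form subtrees of a tree. It does not treat the contingencies of a designated fact. We use the conditional-move gate of [16], and Lemma 3(a) is a form of its propagation theorem.

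On arenas of bounded treewidth, optimization and counting follow from monadic second-order definability [3]. Amarilli et al. give provenance constructions for stratified Datalog at bounded treewidth [2]. These results do not cover the grids of Example 1.

A bipartite arena can be read as a monotone circuit with cycles. Intervals of inputs are the standard tool for *evaluating* acyclic monotone planar circuits [10, 20, 12], particularly when the inputs lie on one face [5] or a few faces [6]. Beynon and Buckle use replacement arguments to study which functions such circuits compute [4]. Gajardo and Goles exclude crossings in sandpiles by a connectivity argument [7]. Lemma 4 belongs to this tradition. We know of no earlier polynomial algorithm for *counting* the satisfying assignments of monotone planar circuits with inputs and output on one face, even without cycles.

Our spanned intervals are analogous to the internally spanned rectangles of bootstrap percolation [1]. Lemma 14 recurses over fundamental cycles, an idea going back to Lipton and Tarjan [13]. Related dynamic programs appear in the work of Keil et al. on outerstring graphs [11] and of Marx and Pilipczuk on Voronoi diagrams [14].

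## 2 Preliminaries

**Games.** An arena has a finite set of positions, disjoint sets $M^{\mathsf x}$ and $M^{\mathsf u}$ of fixed and mutable moves, and a query position $q$. A *state* is a set $F\subseteq M^{\mathsf u}$. In state $F$, two players alternately follow moves of $M^{\mathsf x}\cup F$. A player who cannot move loses, and infinite play is drawn. The well-founded value $\mathsf{ans}(F)$ of $\mathsf{Win}(q)$ is $\top$, $\bot$, or $\mathsf u$ according as $q$ is won, lost, or drawn for the player to move. Degrees, planarity, and bipartiteness always refer to the graph of all fixed and mutable moves.

**Interventions and Contingencies.** Let $E$ be the observed state and $b=\mathsf{ans}(E)$. A *$c$-intervention* is a set $\Delta\subseteq M^{\mathsf u}$ with $\mathsf{ans}(E\triangle\Delta)=c$. For $c\ne b$, a *$b\to c$ contingency* for $\tau\in M^{\mathsf u}$ is a set $\Gamma\subseteq M^{\mathsf u}\setminus\{\tau\}$ with

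$$\mathsf{ans}(E\triangle\Gamma)=b\quad\text{and}\quad \mathsf{ans}(E\triangle\Gamma\triangle\{\tau\})=c.$$

If the least size of a contingency is $\kappa$, the responsibility of $\tau$ is $1/(1+\kappa)$.

**Definition 2.** A *disc arena* is a bipartite arena that has a plane drawing with $q$ and every mutable move on the boundary of the outer face.

One planarity test checks the drawing condition and finds the drawing. Subdivide each mutable move, and join a new vertex to $q$ and to the subdivision vertices.

**Weights.** Give each mutable move two weights in $\mathbb Q[z]$, one for presence and one for absence, listed by their coefficients. The weight of a state is the product of the applicable weights. The weight of a set of states is the sum over its members.

The *distance weights* are $1$ for the observed status of a move and $z$ for the other status. The coefficient of $z^k$ then counts states at distance $k$ from $E$.

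## 3 Boundary Normal Form

Fix a disc arena. Call the sides of the bipartition $1$ and $0$, with $q$ on side $1$. Player $p$ *owns* the positions on side $p$, and $\bar p=1-p$.

Replace each mutable move $e=(x,y)$ by fixed moves $x\to g_e\to n_e\to y$ and $g_e\to c_e$. Declare $c_e$ winning if $e$ is present and losing otherwise. This gate preserves the values of all original positions [16, Section 3]. Indeed, a winning $c_e$ gives $g_e$ the value of $y$, and a losing $c_e$ makes the move to $g_e$ useless. The gate also preserves bipartiteness and an out-degree bound of two.

We call the positions $c_e$ *ports*. They have no moves. The *colour* of a port is the player who wins there, so a state is a word of colours, one for each port.

Place a vertex $o$ in the outer face and join it to $q$ and all ports. Number the ports in their order around $o$, starting after $q$, and join consecutive ports by *rim edges*. The resulting undirected graph $G^+$ is planar. The added edges are not moves. A *path* is an undirected path in $G^+-o$, whereas a *directed path* follows moves. Planarity gives the following fact.

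> **Crossing property.** Two paths whose four distinct ends alternate around $o$ share a vertex.

**Attractors.** For a set $X$ of ports, let $A_p(X)$ be the least set that contains $X$ and every non-port $v$ such that

- $p$ owns $v$ and some successor of $v$ is in the set, or
- $\bar p$ owns $v$ and all successors of $v$ are in the set.

Given a word, let $X_p$ be its set of ports of colour $p$. The positions in $A_p(X_p)$ *have colour $p$*. By retrograde analysis, the answer is $\top$ if $q$ has colour $1$, $\bot$ if it has colour $0$, and $\mathsf u$ otherwise.

A *listing* of $A_p(X)$ is an order in which its positions can be added. It also specifies an earlier successor $\sigma(v)$ for each non-port $v$ owned by $p$. A directed path is *descending* if each move leads to an earlier position and the path follows $\sigma$ at positions owned by $p$.

**Lemma 3.** *The following hold for any listings.*

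*(a) If $X\subseteq Y$ and $v\in A_p(Y)\setminus A_p(X)$, then a path inside this difference, descending in $A_p(Y)$, leads from $v$ to a port of $Y\setminus X$.*

*(b) If $v\in A_p(X)\cap A_{\bar p}(Y)$, then a path descending in both sets leads from $v$ to a port of $X\cap Y$. In particular, the two sets are disjoint if $X\cap Y=\varnothing$.*

If $q\in A_0(\varnothing)\cup A_1(\varnothing)$, the answer is constant. Otherwise we may delete these two sets and assume that $A_p(\varnothing)=\varnothing$ and that $G^+$ is connected (Appendix A).

**Lemma 4.** *Let $Q\subseteq A_p(Z)$ be a path joining the ends of an interval $I$ of ports. Let $P$ be a path starting at $q$ or at a port outside $I$. Then $P$ cannot reach $I$ without meeting $Q$. Moreover:*

*(a) If $P\subseteq A_p(Z\cup I)$, then $P$ lies in $A_p(Z)$ up to its first vertex on $Q$, and entirely if it misses $Q$.*

*(b) If $Y\cap Z=\varnothing$ and $P\subseteq A_{\bar p}(Y)$, then $P\subseteq A_{\bar p}(Y\setminus I)$.*

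Appendix A proves both lemmas.

## 4 Minimum Interventions

A *word on an interval* $S$ colours the ports of $S$ and leaves the other ports uncoloured. A *tile* is an interval with a colour. A *tiling* of $S$ is a partition of $S$ into tiles, and its word gives each port the colour of its tile.

A set $Z\subseteq I$ *spans* $I$ in colour $p$ if $A_p(Z)$ contains a path joining the ends of $I$. A word spans a tile $K$ of colour $p$ if $X_p\cap K$ does. Let $W(K)$ be the total weight of the words on $K$ that span it, and let $W(T)=\prod_{K\in T}W(K)$ for a tiling $T$.

A gap between consecutive ports of $S$ is a *cut* of a word if no monochromatic path joins ports on opposite sides of the gap. The cuts divide $S$ into intervals. Giving each interval the colour of its first port yields the *block tiling* of the word. A tiling is *valid* if it is the block tiling of its own word.

**Lemma 5.** *A word has block tiling $T$ if and only if $T$ is valid and the word spans every tile of $T$. In any word, giving all ports of a spanned tile the colour of that tile leaves the colour of $q$, or its absence, unchanged.*

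Thus a valid tiling $T$ represents words of total weight $W(T)$, all with the same answer. Validity constrains tiles that may be far apart on the rim, but planarity lets us sum under this constraint.

**Lemma 6.** *Let weights for the tiles inside $S$ be given, together with an explicit nondeterministic finite automaton that reads tiles from one end of $S$ to the other. In polynomial time we can sum the product of the tile weights over all pairs of a valid tiling and an accepting computation on it. The sum may be restricted to tilings whose word gives $q$ a prescribed colour, or no colour.*

*Proof sketch.* Label each coloured position by the tile that accounts for it, and choose the labels so that each determines a labelled path to $o$. Validity becomes a set of conditions on edges. Two such paths and an edge enclose a subproblem described by only two labels (Appendix B). ∎

**Theorem 7.** *For a weighted disc arena and $c\in\{\top,\bot,\mathsf u\}$, the weight of $\{F\mid \mathsf{ans}(F)=c\}$ is computable in polynomial time. In particular, we can count the $c$-interventions of each size and find a minimum one when one exists.*

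*Proof.* We compute $W(K)$ in order of length. Let $K$ have interval $S$, colour $p$, and first port $i$. Write $\omega_j(0),\omega_j(1)$ for the weights of port $j$. Grouping the words on $S$ that begin with $p$ by their block tiling gives

$$\omega_i(p)\prod_{j\in S\setminus\{i\}}\bigl(\omega_j(0)+\omega_j(1)\bigr)=W(K)+\sum_T W(T).$$

Here $T$ ranges over valid tilings of $S$ with at least two tiles, the first of colour $p$. These tiles are shorter than $K$, so Lemma 6 computes the sum and hence $W(K)$. Each $W(K)$ is the weight of a set of words and therefore has polynomial size.

Now apply Lemma 6 to all ports, with the colour of $q$ prescribed. By Lemma 5 the result is the required weight. Distance weights give the counts. To find a minimum intervention, fix the ports one at a time by setting one of their weights to zero, keeping the least degree unchanged. ∎

With probabilities as weights, Theorem 7 gives the exact probability of each answer when the mutable moves are present independently.

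## 5 Minimum Contingencies

In this section every position has out-degree at most two. Renumber the ports as $-m_L,\dots,m_R$, so that the designated move $\tau$ has port $0$. Words now colour the other ports.

Let $N(b,c)$ be the weight of the words giving answer $b$ when port $0$ has colour $0$, and answer $c$ when it has colour $1$. Attractors are monotone, so $N(b,c)=0$ unless $b\le c$ in the order $\bot<\mathsf u<\top$. With a dot denoting summation,

$$\begin{aligned}N(\mathsf u,\top)+N(\bot,\top)&=N(\cdot,\top)-N(\top,\cdot),\\ N(\bot,\mathsf u)+N(\bot,\top)&=N(\bot,\cdot)-N(\cdot,\bot).\end{aligned}\tag{1}$$

Theorem 7 gives the right-hand sides. It remains to compute $N(\bot,\top)$. This is the weight of the *decisive* words, those with $q\in A_p(X_p\cup\{0\})$ for both $p$. By Lemma 5,

$$N(\bot,\top)=\sum W(T_L)\,W(T_R),\tag{2}$$

where $T_L$ and $T_R$ range over valid tilings of the negative and positive ports whose combined word is decisive.

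### 5.1 Propagation from the designated move

Disjoint sets $X,X'$ of ports *touch* in colour $p$ if $A_p(X\cup X')$ contains a path from $X$ to $X'$. Enlarging either set preserves touching. For a tile, we always use its own colour.

**Lemma 8.** *The sets $X,X'$ touch if and only if $A_p(X)$ and $A_p(X')$ intersect, are adjacent in $G^+$, or each contain a successor of one position. For pairwise non-touching sets, the attractor of the union is the union of the attractors. A tiling is valid if and only if no two tiles of the same colour touch.*

For any tiling of the negative ports, valid or not, define the *left schedule* of colour $p$ as follows. Start with $l=0$ and perform stages $t=0,1,\dots,m_R$. During stage $t$, as long as some tile of colour $p$ to the left of $-l$ touches $[-l,t]$, take the nearest such tile and let $-l$ be its left end.

If stage $t$ increases $l$ from $a$ to $b$, record the *run* $(a,b,t)$. If $l<m_L$ after the last stage, record a final run $(l,m_L,\infty)$. The left schedule depends only on the left tiling. Right schedules are defined symmetrically.

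The *sweep* of colour $p$ starts with $I=[0,0]$. It may *execute* a left run $(a,b,t)$ when $I=[-a,r]$ with $r\ge t$, and then replaces $I$ by $[-b,r]$. Right runs are executed symmetrically. Let $I_p$ be the interval reached when no further run can be executed.

**Lemma 9.** *Throughout the sweep, $(X_p\cup\{0\})\cap I$ spans $I$ in colour $p$. The word of two valid tilings is decisive if and only if $q\in A_p(I_p)$ for both $p$.*

Divide each side at the ends of all its runs, of both colours. We call the resulting intervals *pieces*.

**Lemma 10.** *A tiling of one side is valid if and only if its restriction to every piece is valid.*

### 5.2 Running the two sweeps together

We want to generate the pieces from port $0$ outwards while following both sweeps. If one sweep needs more input from the right and the other needs more from the left, unexecuted runs could accumulate. The next theorem prevents this from happening on both sides at once.

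**Theorem 11.** *In a disc arena of out-degree at most two, let $K\subseteq[-h,-1]$, $K'\subseteq[1,h']$, $X\subseteq[-h,h']\setminus K$, and $Y\subseteq[-h,h']\setminus K'$ satisfy $(X\cup K)\cap(Y\cup K')=\{0\}$. Put $X^+=X\cup(h',m_R]$ and $Y^+=Y\cup[-m_L,-h)$. The following cannot both hold:*

1. *In colour $p$, $K$ touches $X^+$ but not $X$.*
2. *In colour $\bar p$, $K'$ touches $Y^+$ but not $Y$.*

*Proof sketch.* The two conditions give crossing paths, each following one player's winning strategy. From any common position, playing the strategies against each other leads to port $0$ and never returns to an earlier part of either path. Two suitably chosen common positions then give a $K_{3,3}$ minor of $G^+$ (Appendix C). ∎

**Theorem 12.** *For a weighted disc arena of out-degree at most two and a mutable move $\tau$, all weights $N(b,c)$ are computable in polynomial time. In particular, for each of the six transitions we can count the contingencies for $\tau$ of each size, compute its responsibility, and find a minimum contingency when one exists.*

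*Proof sketch.* Read the two sides piece by piece. By Theorem 11, we can always proceed while storing at most two unexecuted runs for each colour and side. This gives polynomially many configurations. By Lemma 10 the sum (2) factors over the pieces, and Lemma 6 computes each factor (Appendix C). ∎

## 6 Complexity

**Theorem 13.** *Consider either of the following classes of planar arenas of out-degree at most two:*

1. *the bipartite arenas;*
2. *the arenas with $q$ and all mutable moves on the outer face.*

*In each class and for each of the six transitions, deciding whether a contingency of size at most $k$ exists is NP-complete. Counting minimum contingencies is #P-hard under polynomial-time Turing reductions. Deciding whether at most $k$ changes resolve an undefined answer is also NP-complete.*

*Proof sketch.* As in [16], we reduce from Vertex Cover, here on planar graphs. In the first class, we collect the edge conditions along a spanning tree of the dual graph. In the second, negation is available, so Boolean signals can cross (Appendix D). ∎

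## 7 Conclusion and Outlook

Minimum interventions for a prescribed answer can be found and counted in polynomial time on disc arenas. At out-degree at most two, the same holds for the minimum contingencies of all six transitions. Unless P = NP, neither bipartiteness nor the boundary condition on mutable moves can be removed. We have not optimized the exponents, which are large.

Two questions remain. First, does Theorem 12 hold without the degree bound? Our proof uses the bound in Lemma 8, since a position with three successors can depend on three tiles of which no two touch. Second, do the algorithms extend to arenas in which $q$ and the mutable moves lie on a fixed number of faces?

# Appendix

## A Boundary Normal Form

**Proof of Lemma 3.** (a) Let $v$ be a non-port in the difference. If $p$ owns $v$, no successor of $v$ lies in $A_p(X)$, so $\sigma(v)$ is in the difference. If $\bar p$ owns $v$, some successor lies outside $A_p(X)$, and every successor is listed earlier in $A_p(Y)$. Iterating, we reach a port, which must belong to $Y\setminus X$.

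(b) At a non-port in both sets, take the move specified by the listing of its owner. The other listing contains all successors earlier. The move therefore descends in both sets. Iterating, we reach a port in both. ∎

**Deleting positions with a constant winner.** Let $v$ be a non-port outside $A_0(\varnothing)\cup A_1(\varnothing)$, owned by $p$. Every deleted successor of $v$ lies in $A_{\bar p}(\varnothing)$. Such a successor belongs to every $A_{\bar p}(X)$ and, by Lemma 3(b), to no $A_p(X)$. Deleting it changes neither attractor rule at $v$. Components of the remaining graph that do not contain $o$ contain neither ports nor $q$, and we delete them too.

**Proof of Lemma 4.** The ends of $I$ lie on $Q$. The crossing property handles the inner ports, which proves the first assertion.

For (a), suppose that a vertex of $P$ reached before $Q$ lies outside $A_p(Z)$. Lemma 3(a) continues this part of $P$ to a port of $I$ while avoiding $A_p(Z)\supseteq Q$. This contradicts the first assertion.

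For (b), the set $A_{\bar p}(Y)$ avoids $Q$ by Lemma 3(b). From a vertex of $P$ outside $A_{\bar p}(Y\setminus I)$, Lemma 3(a) would lead to $I$ inside $A_{\bar p}(Y)$. This gives the same contradiction. ∎

## B Sums over Tilings

Let $C$ be a component of the subgraph of $G^+$ induced by $A_p(X)$. Then

$$C=A_p(X\cap C).\tag{3}$$

The inclusion $\subseteq$ follows by induction along a listing, since the successors that justify a position lie in its component. The inclusion $\supseteq$ follows from Lemma 3(a) and $A_p(\varnothing)=\varnothing$. In particular, every component contains a port.

**Proof of Lemma 5.**

1. *Filling.* Let a word $w$ span a tile $K$ of colour $p$ by a path $Q$. Let $w'$ give all of $K$ colour $p$ and agree with $w$ elsewhere. Lemma 4, applied to the trivial path at $q$, shows that $q$ is coloured alike in both words.

   Neither word has a cut inside $K$. A monochromatic path across any other gap has an end outside $K$. In colour $\bar p$, Lemma 4(b) shows that the two words have the same such paths. In colour $p$, every path for $w$ is one for $w'$, and Lemma 4(a) gives the converse for paths that miss $Q$.

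   If a path of colour $p$ for $w'$ meets $Q$, keep its segments from each end outside $K$ to the first vertex on $Q$. Join these segments along $Q$, or continue along $Q$ to an end of $K$ if there is only one segment. This yields a path for $w$ across the same gap. Hence $w$ and $w'$ have the same cuts.

2. *Blocks are spanned.* Let $i$ be the first port of a block, $C$ its monochromatic component, and $j$ the last port of $C$. If $j$ is not the last port of the block, another component has ports $i'\le j<j'$. Since the block starts at $i$, we have $i<i'<j<j'$. This contradicts the crossing property. Thus $C$ joins the ends of the block and has no port outside it. By (3), the word spans the block.

3. *Conclusion.* If a word spans all tiles of $T$, we can fill them one at a time. Filling preserves cuts and the colours of the first ports of blocks, so the word has the same block tiling as the word of $T$. Together with step 2, this proves the equivalence. ∎

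For Lemma 6 we need a general summation procedure. Let $H$ be a connected planar graph with a root $o$. Each vertex has a finite set of labels, and $o$ has exactly one. Each labelled vertex $(v,\lambda)$ with $v\ne o$ has a *parent* $(u,\mu)$, where $u$ is adjacent to $v$. Following parents always ends at $o$.

A labelling is *coherent* if it contains the parent of each of its labelled vertices. Each edge has a weight in $\mathbb Q[z]$ that depends on the labels of its ends.

**Lemma 14.** *Given these data explicitly, the sum over coherent labellings of the product of the edge weights is computable in polynomial time.*

*Proof.* Call the chain of parents of a labelled vertex its *trail*. Discard labels whose trail repeats a vertex, since no coherent labelling uses them. Merge parallel edges by multiplying their weights. Add vertices $s,s'$, each with one label and parent $o$, so that $oss'$ bounds the outer face. Triangulate, giving all new edges weight $1$.

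Consider an edge $uv$ and labels $\lambda,\mu$ whose trails avoid this edge and agree wherever they meet. The trails coincide from their first common vertex onwards. With $uv$ they therefore form a labelled cycle $C$. Let $D$ be its open interior, which does not contain $o$.

Let $Z(u,\lambda,v,\mu)$ be the sum of the product of the weights of the edges inside $D$. The sum ranges over labellings of the vertices in $D$ for which every parent occurs, either in $D$ or on $C$.

Let $uvx$ be the triangular face of $D$ at $uv$. If $x$ is on $C$, its label is prescribed, and we let $P$ consist of $x$ alone. Otherwise, sum over the labels of $x$ whose trail first reaches $C$ with the label prescribed there. Let $P$ be this initial part of the trail.

The graph $(C-uv)\cup P$ is a tree formed by parts of the trails of $u,v,x$. Each of $ux$ and $xv$ is either an edge of this tree or closes a cycle with it. Removing $P$ and the closed triangle from $D$ leaves exactly the interiors of these at most two cycles. No edge joins the two interiors, so their labellings are independent.

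The contribution of the label of $x$ is therefore a product. Its factors are the values $Z$ of these cycles and the weights of the edges of $P\cup\{ux,xv\}$ that are not on $C$.

Each new interior has fewer faces, and there are polynomially many tuples $(u,\lambda,v,\mu)$. The value for the edge $ss'$ is the required sum. Every intermediate value is a sum of at most exponentially many products of polynomially many input weights, so it has polynomial size. ∎

**Proof of Lemma 6.** An *annotated tile* is a tile together with a transition of the automaton on it. For an annotated tile $K$ of colour $p$, write $A(K)=A_p(K)$ and fix a listing. Order the successors of every position, and fix a spanning tree of $G^+$ rooted at $o$.

1. *Labels.* A vertex $v\ne o$ has labels of three kinds.

   - A *coloured* label is an annotated tile $K$ with $v\in A(K)$. If $v$ is a port, its parent is $o$. Otherwise its parent is $(u,K)$, for a fixed successor $u$ listed earlier in $A(K)$.
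   - A label $(j,K)$ with $j\ge2$ says that $v$ is uncoloured, that its first uncoloured successor has index $j$, and that its first successor $u$ has the coloured label $K$. Its parent is $(u,K)$.
   - A *plain* label says that $v$ is a port outside $S$, or that $v$ and its first successor are both uncoloured. It names the nearest tree ancestor with a non-plain label, possibly $o$, together with that label. Its parent is the tree parent of $v$. That vertex carries the named label if it is the named ancestor, and the same plain label otherwise.

   Discard labels whose parent does not exist.

2. *Edge conditions.* We impose the following conditions by weights $0$ and $1$.

   - Consecutive ports of $S$ have the same label, or they end one tile and begin the next, with matching automaton states.
   - Adjacent vertices with labels of the same colour have the same label.
   - A position owned by $p$ has a label of colour $p$ if some successor does.
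   - At an uncoloured non-port, the stated index of the first uncoloured successor is correct.

   The edges at $o$ enforce the initial and final states and any restriction on $q$. The edge from $o$ to the first port of a tile carries the weight of that tile.

3. *Soundness.* In a coherent labelling satisfying the conditions, the port labels form a tiling with an accepting computation. Let $B_p$ be the set of positions with a label of colour $p$. Every coloured trail ends at a port with the same label, so $B_p\subseteq A_p(X_p)$.

   The set $B_p$ contains $X_p$ and is closed under the rule for positions owned by $p$. Suppose that $\bar p$ owns a non-port whose successors all lie in $B_p$. It cannot be uncoloured, by the last condition. It cannot have colour $\bar p$, since its parent would be a successor of that colour. Hence $B_p=A_p(X_p)$.

   Labels are constant along monochromatic paths, so no such path joins two tiles. Rim edges connect each tile. The tiling is therefore valid.

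4. *Uniqueness.* Conversely, take a valid tiling and an accepting computation. By (3), the monochromatic components are exactly the sets $A(K)$, which determines the coloured labels. An uncoloured non-port has no successor of its owner's colour and cannot have only successors of the other colour. It therefore has an uncoloured successor. The remaining labels are now determined, and the labelling is coherent and satisfies the conditions.

Lemma 14 computes the sum. ∎

## C Minimum Contingencies

**Proof of Lemma 8.** Every position of $A_p(X)$ has a path to $X$ inside $A_p(X)$, and likewise for $X'$. Thus intersection or adjacency gives touching. If the two sets are disjoint and contain successors of one position, these are all its successors. That position then lies in $A_p(X\cup X')$ and joins the two sets.

If none of the three cases occurs for any pair in a family, the union of the attractors is closed under both rules. It is then the attractor of the union, and no path in it joins two members of the family. This proves the first two assertions. Applying them to the tiles of each colour proves the third. ∎

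**Proof of Lemma 9.**

1. *Spanning.* Suppose that $Z=(X_p\cup\{0\})\cap I$ spans $I=[-l,r]$ by a path $Q$. Let $K$ be the next tile taken in a run that is being executed. It touches $[-l,t]$ for some $t\le r$, so $A_p(K\cup I)$ contains a path from $K$ to $I$. By Lemma 4(a), this path reaches $Q$ inside $A_p(Z\cup K)$. Rim edges connect $K$, so the enlarged interval is spanned. The right side is symmetric.

2. *Sufficiency.* If $q\in A_p(I_p)$, step 1 and Lemma 4(a) give $q\in A_p(X_p\cup\{0\})$.

3. *Necessity.* Let the word be decisive, and write $I_p=[-l,r]$. All executed left runs have stage at most $r$, and the next run, if any, has a later stage. Thus the left schedule ends stage $r$ at $l$, and no tile of colour $p$ further left touches $I_p$. The same holds on the right.

   Since $q\in A_{\bar p}(X_{\bar p}\cup\{0\})$, Lemma 3(b) gives $q\notin A_p(X_p)$. By Lemma 3(a), a path from $q$ to port $0$ avoids $A_p(X_p)$. By the crossing property, no left tile of colour $p$ touches a right one. Tiles of colour $p$ on the same side do not touch, by validity.

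   Lemma 8 now places $q$ in $A_p(I_p)$ or in the attractor of a single tile. The latter would give $q\in A_p(X_p)$. ∎

**Proof of Lemma 10.** Consider the left side. By Lemma 8, it suffices to show that two tiles $K,K'$ of colour $p$ in different pieces never touch. Let $K$ be the one nearer to $0$. Some run $(a,b,t)$ ends between them. Since $b<m_L$, its stage $t$ is finite.

If the run has colour $p$, then $K'$ does not touch $[-b,t]$, which contains $K$.

If the run has colour $\bar p$, give all positive ports colour $\bar p$. This does not affect the left schedule. The sweep of colour $\bar p$ can first reach $[0,m_R]$ through rim edges and then execute every finite left run. By the first assertion of Lemma 9, a path from $-b$ to $m_R$ lies in the attractor, for $\bar p$, of a set of ports disjoint from $K\cup K'$. This path avoids $A_p(K\cup K')$ by Lemma 3(b). The crossing property shows that $K$ and $K'$ do not touch. ∎

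**Proof of Theorem 11.** Suppose that both conditions hold. List $A_p(X^+\cup K)$ beginning with a listing of $A_p(X^+)$. List $A_{\bar p}(Y^+\cup K')$ beginning with a listing of $A_{\bar p}(Y^+)$.

1. *Two paths.* By Lemma 8, some $u\in A_p(X^+)\setminus A_p(X)$ lies in $A_p(K)$, is adjacent to it, or is a successor of a position $y$ whose other successor lies in it. Lemma 3(a) gives a descending path from $u$ to a port greater than $h'$.

   If only the third case applies, then $y\in A_p(X^+\cup K)\setminus A_p(K)$. Hence $\bar p$ owns $y$, and we prepend $y$ to the path, which remains descending. If the path meets $A_p(K)$, keep only the part after its last vertex there.

   We obtain a descending path that avoids $A_p(K)$ and starts at a neighbour of it. Prepend a path from $K$ inside $A_p(K)$, which we call the *leg*. The result is a simple path $P$ from $K$ to a port greater than $h'$.

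   Symmetrically, colour $\bar p$ gives a path $P'$ from $K'$ to a port less than $-h$. The paths meet by the crossing property. By Lemma 3(b), each leg avoids the listed attractor of the other colour. Thus every common vertex lies on both descending parts. It is not a port, since these parts end at different ports.

2. *Joint plays.* For a common vertex $v$, Lemma 3(b) gives a path $R_v$ from $v$ to port $0$ that descends in both listings. It has two properties.

   (i) The path $R_v-v$ avoids the parts of $P$ and $P'$ up to and including $v$. It avoids the legs because it stays in both attractors, and it avoids the rest because it descends.

   (ii) Its first move follows $P$ if $p$ owns $v$, and follows $P'$ otherwise.

3. *Choosing two common vertices.* Call a common vertex *early* if no common vertex precedes it on both paths. Let $v_1,\dots,v_k$ be the early vertices in their order along $P$. They occur in reverse order along $P'$. The vertex $v_1$ is the first common vertex on $P$, and $v_k$ is the first on $P'$.

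   Suppose that $\bar p$ owns $v_1$. By (ii), $R_{v_1}-v_1$ and the part of $P'$ after $v_1$ together connect port $0$ to a port less than $-h$. Both avoid the parts of $P$ and $P'$ up to $v_1$, which connect $K$ to $K'$. This contradicts the crossing property.

   Hence $p$ owns $v_1$, and symmetrically $\bar p$ owns $v_k$. Choose $i$ such that $p$ owns $v=v_i$ and $\bar p$ owns $v'=v_{i+1}$.

4. *A forbidden minor.* Let $B$ be the interior of $P$ between $v$ and $v'$. Let $B'$ be the interior of $P'$ between $v'$ and $v$. Let $O$ consist of $o$, the part of $P$ before $v$, and the part of $P'$ before $v'$.

   The set $O$ is connected. It avoids $B\cup B'$ because $v$ and $v'$ are early. A vertex of $B\cap B'$ would give an early vertex before $v'$ on $P$ and before $v$ on $P'$. Its index would lie strictly between $i$ and $i+1$. Hence $B\cap B'=\varnothing$.

   By (i), $R_v$ avoids $v'$, so by (ii) its first move enters $B$. Likewise $R_{v'}$ enters $B'$. Let $D$ be the union of the part of $R_v$ after its last vertex in $B$ and the part of $R_{v'}$ after its last vertex in $B'$. Both parts contain port $0$, so $D$ is connected. By (i), it avoids $B\cup B'\cup O\cup\{v,v'\}$.

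   Each of $\{v\}$, $\{v'\}$, and $D$ is adjacent to each of $B$, $B'$, and $O$. For $D$ and $O$, use the edge from port $0$ to $o$. These six disjoint connected sets form a $K_{3,3}$ minor of the planar graph $G^+$, a contradiction. ∎

**Lemma 15.** *For each side, we can construct in polynomial time an automaton that reads tiles away from port $0$ and has exactly one accepting computation on every tiling. At each tile boundary, its state specifies that boundary and the current run of each schedule.*

*Proof.* Consider the left side. After reading $h<m_L$ ports, the automaton stores $h$. For each colour, it also stores a guessed run $(a,b,t)$ with $a\le h<b$ and a pointer $l$, initially $a$. The first runs have $a=0$. A guessed run with $t=\infty$ must have $b=m_L$.

The next tile $K$ must lie inside both current runs. For the run of its own colour, the automaton does two things.

- It requires that $K$ does not touch $[-a,t-1]$. There is no requirement if $t=0$, and $t-1$ is read as $m_R$ if $t=\infty$.
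- If $t<\infty$ and $K$ touches $[-l,t]$, it moves $-l$ to the left end of $K$.

At the end of a finite run, it requires $l=b$. If $b<m_L$, it then guesses a next run $(b,b',t')$ with $t'>t$. After $m_L$ ports it enters a single accepting state.

The true schedules pass these tests. Conversely, suppose that the tests succeed. The intervals $[-a,t-1]$ increase from run to run. Hence no tile of that colour in the current run or a later run touches $[-a,t-1]$.

By induction on the runs, the schedule stays at $a$ until stage $t$. It then takes exactly the tiles that move the pointer, and it stops at $b$. So the guessed runs are the true ones. ∎

**Proof of Theorem 12.** We describe a procedure that tests a pair of valid tilings for decisiveness, and then sum over its executions.

1. *The procedure.* Keep one head on each side, at a piece boundary, together with the automaton state of Lemma 15. A run is *known* once the head has reached its start. Initially and after each step, execute all known runs that can be executed, in a fixed order. The other known, unexecuted runs are *waiting*.

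   A colour is *finished* if, on each side, it has a waiting run or its interval has reached the last port. Its interval is then final. We keep that interval and store no waiting runs for this colour.

   A side is *blocked* if an unfinished colour has two waiting runs there. In each step, advance a head that is neither blocked nor at the end by one piece, preferring the left head. Once both heads are at their ends, accept if $q\in A_p(I_p)$ for both $p$.

2. *Progress.* Let the heads be at $-h$ and $h'$, and suppose that colour $p$ blocks the left side. Let its current interval be $I=[-l,r]$. Since $p$ is unfinished, it has no waiting right run and $r<m_R$. Hence $h'\le r<m_R$, and the right head is not at its end. By symmetry, the procedure can stop early only if $p$ blocks the left side and $\bar p$ blocks the right side, for some $p$.

   Assume this happens, and let $(l,b,t)$ be the first waiting left run of colour $p$. A second run is known, so $b\le h$ and $t<\infty$. The first cannot be executed, so $t>r\ge h'$. The first tile $K$ taken in this run lies in $[-h,-l)$. It touches $[-l,t]$ but not $[-l,t-1]$.

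   Put $X=(X_p\cup\{0\})\cap[-l,h']$ and $X^+=X\cup(h',m_R]$. Then $K$ does not touch $X$. By Lemma 9, $A_p(X^+)$ contains a path $Q$ joining the ends of $I$.

   Take a path from $K$ to $[-l,t]$ in $A_p(K\cup[-l,t])$, and apply Lemma 4(a) with $Z=K\cup X^+$. Inside $A_p(Z)$, this path either reaches $Q$ or ends in $(r,t]\subseteq X^+$. In both cases $K$ touches $X^+$.

   The symmetric argument gives $K'$ and $Y$ for colour $\bar p$. Apart from port $0$, the sets $X\cup K$ and $Y\cup K'$ consist of ports of opposite colours. This contradicts Theorem 11. So both heads reach their ends, and by Lemma 9 the procedure accepts exactly the decisive pairs.

3. *Configurations.* A step makes at most one new run of each colour known. Hence at most two runs wait for each unfinished colour and side. A configuration consists of the two automaton states, the two intervals, the waiting runs, and the set of finished colours. There are polynomially many configurations. The next one is determined by the current one and by the automaton state at the end of the next piece.

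4. *Summation.* The automaton state at the start of a piece determines its end, namely the nearer end of the two current runs. Give a step from automaton state $s$ to state $s'$ the weight $\sum W(T)$. This sum ranges over valid tilings $T$ of the piece and computations on $T$ from $s$ to $s'$, and Lemma 6 computes it.

   By Lemma 15, each pair of tilings has exactly one pair of accepting computations. By Lemma 10, once the states at piece boundaries are fixed, the valid tilings of the pieces can be chosen independently. The sum (2) is therefore the total weight of the paths from initial to accepting configurations. The configuration graph is acyclic, so dynamic programming computes this total in polynomial time.

5. *The six transitions.* Equation (1) gives $N(\mathsf u,\top)$ and $N(\bot,\mathsf u)$. The marginals then give the diagonal entries.

   Use distance weights. The $b\to c$ contingencies for $\tau$ are counted by size by $N(b,c)$ if port $0$ has colour $0$ at the observation, and by $N(c,b)$ otherwise. A minimum contingency is found by fixing ports one at a time, as in Theorem 7. ∎

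## D Complexity Proofs

**Proof of Theorem 13.** The decision problems are in NP because a game can be evaluated in polynomial time. On planar graphs, Vertex Cover is NP-complete [8], and counting minimum vertex covers is #P-hard [18].

Let $H$ be a plane graph with at least one edge. Take an input $x_v$ for each vertex $v$ and one more input $x_\tau$. Each input is a position with a single mutable move to a private terminal. The observation is empty. Put

$$f=\bigwedge_{uv\in E(H)}(x_u\vee x_v).$$

1. *Bipartite arenas.* Evaluate positions from the viewpoint of player $1$, who owns the inputs. A position of player $1$ computes the maximum $\vee$ of its successors in the order $\bot<\mathsf u<\top$. A position of player $0$ computes the minimum $\wedge$. Terminals and a directed two-cycle supply the three constants.

   Place $x_v$ at $v$, and root a spanning tree of the dual of $H$. For an edge $uv$ whose dual is outside the tree, place $x_u\vee x_v$ on the edge and send its value into an incident face. In each face, combine the incoming values by a binary tree of conjunctions, with result $t$.

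   Pass this result to the parent face across the corresponding edge $uv$ as $(t\wedge x_u)\vee(t\wedge x_v)$. The two conjunctions sit on the edge, one next to each endpoint, so no moves cross. A face with no incoming value passes $x_u\vee x_v$. The root face obtains $f$.

   For $b<c$, compute $b\vee(c\wedge f\wedge x_\tau)$ in the root face. While $\tau$ is absent, the value is $b$. After its insertion, the value is $c$ exactly when the other inserted moves form a vertex cover. Exchanging all owners exchanges $\top$ and $\bot$ and gives the other three transitions.

   Let $q$ be a new position of player $1$ with one move to the output. Give each private terminal the owner opposite to that of its input. Subdivide every move between positions of the same owner by a position of the other owner. The result is a bipartite planar arena of out-degree at most two with the stated answers.

2. *Mutable moves on the outer face.* Now evaluate each position for the player to move. A position with two moves computes NAND of its successors, and a position with one move computes negation.

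   Draw an acyclic Boolean circuit for $g=f\wedge x_\tau$ with its inputs and output on the outer boundary. Replace each crossing by a constant-size planar NAND circuit that exchanges two Boolean signals [9]. At the output, compute $b\vee(c\wedge g)$ if $b<c$, and $b\wedge(c\vee\neg g)$ if $b>c$. The resulting arena is planar, has out-degree at most two, and has $q$ and all mutable moves on the outer face.

In both constructions, the $b\to c$ contingencies for $\tau$ correspond bijectively to the vertex covers of $H$, with sizes preserved. For resolving an undefined answer, use the output $\mathsf u\vee f$. It is determinate exactly when the inserted moves form a vertex cover. ∎
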